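# A SHORT PROOF OF THE BELLONI–FREUND BOUNDS FOR PROJECTIVELY PRE-CONDITIONED CONIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable system $Ax=0$, $x\in C\setminus\{0\}$, where $C$ is a regular cone with a $\vartheta$-logarithmically homogeneous self-concordant barrier. Belloni and Freund bounded the width of this system, and the work needed to find an interior solution, in terms of $\vartheta$ and the symmetry $\alpha$ of a pre-conditioning point in a polar set. We give a shorter proof, for the same algorithm with the same parameters. It applies the definition of symmetry directly to the multipliers of the Newton equations, and needs no estimate of the distance to the central path and no ellipsoidal rounding of the solution set. The conclusions are slightly stronger. If an interior solution exists, the algorithm stops within $\lceil 9\sqrt\vartheta\ln(10\vartheta/\alpha)\rceil$ iterations. In the norm induced by the normalization, its output has relative distance at least $\frac{8}{9\vartheta+\sqrt\vartheta}\cdot\frac{\alpha}{1+\alpha}$ from the boundary of $C$.

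## 1. Introduction

This paper concerns the conic feasibility problem

$$F:\qquad Ax=0,\quad x\in C\setminus\{0\},$$

with $A\in\mathbb R^{m\times n}$ and $C\subset\mathbb R^n$ a closed convex cone.

Each $s\in\operatorname{int}C^*$ gives a normalization $s^Tx=1$ and an *image set* $H_s=\{Ax: x\in C,\ s^Tx=1\}$. Belloni and Freund [1] showed that the symmetry of $H_s$ about the origin controls the width of $F$. It also controls the iteration count of a short-step interior-point method, whose output is nearly as deep in $C$ as possible. Finally, replacing $s$ by $s-A^Tv$ changes this symmetry into that of $v$ in the polar set $H_s^\circ$. These are Theorems 1–3 of [1], and together they form its main result, Corollary 1. We prove all four statements, under the same numbers. (All comparisons refer to the working paper [1]; a revision appeared as [2].)

After the preliminaries of Section 2, we prove the width and complexity bounds in Section 3. Most of the work in [1] goes into the complexity theorem, and this is where our argument is new. The Newton multipliers at an iterate form a vector $u\in C^*$. Symmetry bounds $u$ from above on the whole base $\{x\in C:s^Tx=1\}$. Evaluating this bound at one explicit point gives the iteration count, and using it on the whole base gives the depth of the output. Section 4 treats the change of normalization, and Section 5 compares the two proofs. The separate problem of finding a good $v$ by sampling, also studied in [1], is not considered here.

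Several ingredients come from earlier work. If $\alpha$ is the symmetry of $H_s$ about the origin, then $\alpha/(1+\alpha)$ is the sigma measure of Ye [9]. This was shown by Epelman and Freund [3] and, for general cones, by Peña and Roshchina [7, Theorem 2]. Our Lemma 1 is the easy half of the dual description of that measure; compare [7, Proposition 4]. Dual feasibility of Newton multipliers is a standard device [8]; see Papp and Varga [6] for a recent treatment. The idea that central points have coordinates of size at least about $\sigma/n$ is familiar from linear programming. The case $d=0$ of our Lemma 2 is essentially contained in [1, Lemma 1], where a contribution of Nesterov is acknowledged. Our proofs of Theorems 1 and 3 and of Proposition 1 condense arguments of [1]. We use no result of [1, 2, 3, 6, 7, 9] without proof.

### 1.1. Notation

We write $C^*=\{u:u^Tx\ge0\text{ for all }x\in C\}$ and $S^\circ=\{v:v^Th\le1\text{ for all }h\in S\}$. The bipolar theorem states that $S^{\circ\circ}=S$ when $S$ is closed, convex and contains $0$.

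## 2. Normalization, Width and Symmetry, and the Barrier

The hypotheses of [1] are in force throughout.

**Assumption 1.** *The cone $C$ is regular: it has interior points and contains no line.*

**Assumption 2.** *The system $F$ is solvable.*

**Assumption 3.** *The matrix $A$ has rank $m\ge1$.*

### 2.1. The Base of the Cone and the Depth of a Point

Fix $s\in\operatorname{int}C^*$. The base $L:=\{x\in C:s^Tx=1\}$ is compact and convex. The $s$-norm

$$\|x\|_s:=\min\{s^T(x'+x''):\ x=x'-x'',\ x',x''\in C\}$$

equals $s^Tx$ on $C$, and its unit ball is the convex hull of $L\cup(-L)$. For $x\in C$ and $t\ge0$ the inclusion $x+tL\subset C$ is automatic. Hence the distance from $x$ to $\partial C$ in this norm is

$$\delta(x):=\max\{t\ge0:\ x-ty\in C\text{ for all }y\in L\}.$$

We call $\delta(x)$ the *depth* of $x$. Since $C$ is convex, $\delta$ is concave on $C$.

### 2.2. Width and Symmetry

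The relative distance to the boundary is $\operatorname{reldist}_s(x,\partial C):=\delta(x)/\|x\|_s$. It is invariant under positive scaling and equals $\delta(x)$ on $L$. Its maximum over the solutions of $F$ is the *width*

$$\tau_F:=\max\{\delta(x):\ x\in L,\ Ax=0\}.$$

The symmetry of a convex set $S$ about $p\in S$ is

$$\operatorname{sym}(p,S):=\max\{t\ge0:\ p-t(h-p)\in S\text{ for all }h\in S\}.$$

The image set $H_s=AL$ is compact and convex, contains $0$, and is not $\{0\}$. We put

$$\alpha:=\operatorname{sym}(0,H_s)\in[0,1],\qquad \sigma:=\frac{\alpha}{1+\alpha}.$$

By definition,

$$\text{for every }y\in L\text{ there is }z\in L\text{ with }Az=-\alpha Ay.\tag{1}$$

### 2.3. Facts about the Barrier

Let $f$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $C$. Thus $f$ is a $C^3$ function on $\operatorname{int}C$ with positive definite Hessian, it tends to $+\infty$ at $\partial C$, and

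$$f(tx)=f(x)-\vartheta\ln t\quad(t>0),\qquad |D^3f(x)[h,h,h]|\le2|h|_x^3.$$

Here $\langle g,h\rangle_x:=g^T\nabla^2f(x)h$ and $|h|_x:=\langle h,h\rangle_x^{1/2}$.

**Remark 1.** We need four textbook facts, valid for all $x\in\operatorname{int}C$.

(i) $-\nabla f(x)=\nabla^2f(x)x$ and $|x|_x^2=\vartheta$.

(ii) If $|h|_x\le1$ then $x+h\in C$, and if $|h|_x<1$ then $x+h\in\operatorname{int}C$.

(iii) $|y|_x\le\langle x,y\rangle_x$ for all $y\in C$. In particular, $y=x$ gives $\vartheta\ge1$.

(iv) Consider $f$ plus a linear function, restricted to an affine subspace through $x$. If its Newton step $d$ at $x$ has $|d|_x\le\lambda<1$, then its Newton step $d^+$ at $x+d$ has $|d^+|_{x+d}\le\lambda^2/(1-\lambda)^2$.

Fact (i) follows by differentiating the homogeneity identity, (ii) is part of [4, Theorem 2.1.1], and (iv) is [8, Theorem 2.2.4]. All four are also taken as known in [1]. For completeness, the Appendix recalls the usual short proofs of (iii) and (iv).

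Let $\bar x$ be the minimizer of $f$ on $L\cap\operatorname{int}C$. Then $\nabla f(\bar x)$ is a multiple of $s$, so (i) gives

$$\nabla^2f(\bar x)\bar x=-\nabla f(\bar x)=\vartheta s.\tag{2}$$

In [1] this point is written $-\nabla f^*(s)/\vartheta$, where $f^*$ is the conjugate barrier.

## 3. Bounds on the Geometry and Complexity of $F$

We first state the geometric bound.

**Theorem 1.** *Under Assumptions 1–3, the width in the norm $\|\cdot\|_s$ satisfies*

$$\frac{\sigma}{\vartheta}\le\tau_F\le\sigma.$$

*In particular, $\alpha/(2\vartheta)\le\tau_F\le\alpha$.*

Thus $\alpha>0$ exactly when $F$ has a solution in $\operatorname{int}C$.

We next describe the algorithm of [1]. If $A\bar x=0$, it returns $\tilde x=\bar x$. Otherwise it starts at $(x,\theta)=(\bar x,-1)$ and takes Newton steps for

$$\min\{f(x)-\eta\theta:\ Ax+\theta A\bar x=0,\ s^Tx=1\}\tag{3}$$

while increasing $\eta$. Since $A\bar x\ne0$, the constraints determine $\theta$ as an affine function of $x$. The feasible directions for $x$ form the subspace

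$$V:=\{h:\ s^Th=0,\ Ah\in\mathbb RA\bar x\}.$$

A move by $h\in V$ changes $\theta$ by the number $\Delta(h)$ defined by $Ah=-\Delta(h)A\bar x$.

By Remark 1(i), the Newton step $d=d(x,\eta)$ is the unique $d\in V$ with

$$\langle d-x,h\rangle_x=\eta\,\Delta(h)\quad\text{for all }h\in V.\tag{4}$$

Equivalently, there are multipliers $\pi\in\mathbb R^m$ and $q\in\mathbb R$ for the two constraints of (3) with

$$\nabla^2f(x)(x-d)=qs+A^T\pi,\qquad \pi^TA\bar x=\eta.\tag{5}$$

Put $\bar d:=d(\bar x,1)$ and $r:=|\bar d|_{\bar x}$. By (2), $\langle\bar x,h\rangle_{\bar x}=0$ for $h\in V$. So (4) says that $\langle\bar d,h\rangle_{\bar x}=\Delta(h)$ on $V$, and gives

$$d(\bar x,\eta)=\eta\bar d,\qquad\Delta(\bar d)=r^2.\tag{6}$$

We have $r>0$, because $\Delta(z-\bar x)=1$ for any solution $z\in L$ of $F$.

**Algorithm A** (case $A\bar x\neq0$)

**Step 1.** Let $\gamma=\frac19$, $\beta=\frac14$ and $\rho=\frac{\sqrt\vartheta+\beta}{\sqrt\vartheta+\gamma}$. Start with $k=0$, $(x_0,\theta_0)=(\bar x,-1)$ and $\eta_0=\gamma/r$.

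**Step 2.** Put $\eta_{k+1}=\rho\eta_k$ and $d=d(x_k,\eta_{k+1})$.

**Step 3.** Put $(x_{k+1},\theta_{k+1})=(x_k+d,\ \theta_k+\Delta(d))$, and increase $k$ by one.

**Step 4.** If $\theta_k\ge0$, return $\tilde x=(x_k+\theta_k\bar x)/(1+\theta_k)$. Otherwise go to Step 2.

(The output is formed from the iterate with $\theta\ge0$, as the text of [1] prescribes. The displayed Step 4 there has an index slip.)

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\alpha>0$. After at most*

$$\left\lceil9\sqrt\vartheta\,\ln\frac{10\vartheta}{\alpha}\right\rceil$$

*iterations, Algorithm A returns $\tilde x\in\operatorname{int}C$ with $A\tilde x=0$ and*

$$\operatorname{reldist}_s(\tilde x,\partial C)\ge\frac{\sigma}{N},\qquad\text{where }N:=\frac{9\vartheta+\sqrt\vartheta}{8}.$$

**Remark 2.** Theorem 2 of [1] asserts the iteration bound $\lceil9\sqrt\vartheta\ln(11\vartheta(1+1/\alpha))\rceil$ and the relative distance bound $\tau_F/(1.2\vartheta+0.2)$. The first follows at once from ours. The second follows because $\sigma\ge\tau_F$ and because $\sqrt\vartheta\le(\vartheta+1)/2$ gives $N\le(19\vartheta+1)/16$. When $\alpha=0$ the iteration bound in [1] is infinite, and there is nothing to prove.

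### 3.1. Proof of Theorem 1

Two lemmas serve both theorems. The first says that symmetry turns nonnegativity of a linear functional on $L$ into an upper bound. The second turns such an upper bound into depth.

**Lemma 1.** *If $u=qs+A^T\pi\in C^*$, then every $y\in L$ satisfies*

$$\alpha\,\pi^TAy\le q,\qquad\text{or equivalently}\qquad\sigma\,u^Ty\le q.$$

**Lemma 2.** *Let $x\in\operatorname{int}C$ and $|d|_x\le\lambda<1$. Put $u:=\nabla^2f(x)(x-d)$ and $M:=\max_{y\in L}u^Ty$. Then $u\in C^*$, $M>0$, and*

$$u^Tx\le\vartheta+\lambda\sqrt\vartheta,\qquad\delta(x)\ge\frac{1-\lambda}{M}.$$

**Proof of Theorem 1.** Apply Lemma 2 with $x=\bar x$, $d=0$ and $\lambda=0$. By (2) we have $u=\vartheta s$, so

$$\delta(\bar x)\ge1/\vartheta.\tag{7}$$

By (1), choose $z\in L$ with $Az=-\alpha A\bar x$. Then $(1-\sigma)z+\sigma\bar x\in L$ solves $F$, and its depth is at least $\sigma/\vartheta$ by concavity.

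For the upper bound, let $x\in L$ solve $F$ and put $t=\delta(x)$. For every $y\in L$ we have $x-ty\in C$ and $s^T(x-ty)=1-t$. If $Ay\ne0$ then $x-ty\neq0$, so $t<1$. Hence, for every $y\in L$, the point $(x-ty)/(1-t)$ lies in $L$ and has image $-\frac{t}{1-t}Ay$. Thus $t/(1-t)\le\alpha$, that is, $t\le\sigma$. □

**Proof of Lemma 1.** With $z$ as in (1), we have $0\le u^Tz=q-\alpha\,\pi^TAy$. For the second form, substitute $\pi^TAy=u^Ty-q$. □

**Proof of Lemma 2.** For $y\in C$, Remark 1(iii) and the Cauchy–Schwarz inequality give

$$u^Ty=\langle x,y\rangle_x-\langle d,y\rangle_x\ge(1-\lambda)|y|_x.$$

So $u\in C^*$, $M>0$, and $|y|_x\le M/(1-\lambda)$ for all $y\in L$. The depth bound now follows from Remark 1(ii). Finally, Remark 1(i) gives $u^Tx=\vartheta-\langle d,x\rangle_x\le\vartheta+\lambda\sqrt\vartheta$. □

### 3.2. Proof of Theorem 2

We begin with the usual short-step invariant.

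**Proposition 1.** *Every iterate satisfies the constraints of (3), with $x_k\in\operatorname{int}C$ and $|d(x_k,\eta_k)|_{x_k}\le\gamma$.*

*Proof.* The constraints hold at the start and are preserved by each step. For $k=0$ the norm bound follows from (6). Suppose it holds at $(x,\eta)$. By (4), $d(x,\eta)$ is affine in $\eta$, and $d(x,0)$ is the $\langle\cdot,\cdot\rangle_x$-orthogonal projection of $x$ onto $V$. Thus $|d(x,0)|_x\le\sqrt\vartheta$, and

$$|d(x,\rho\eta)|_x=|\rho\,d(x,\eta)-(\rho-1)\,d(x,0)|_x\le\rho\gamma+(\rho-1)\sqrt\vartheta=\beta.$$

Since $\beta^2/(1-\beta)^2=\gamma$, Remark 1(ii) and (iv) complete the induction. □

**Proof of Theorem 2.** If $A\bar x=0$, the claim follows from (7) and $N\ge\vartheta$. Otherwise, consider any iterate $(x,\theta,\eta)=(x_k,\theta_k,\eta_k)$. Let $u=qs+A^T\pi$ be the vector in (5) for $d=d(x,\eta)$, and let $M=\max_{y\in L}u^Ty$. By Proposition 1, Lemma 2 applies with $\lambda=\gamma$. In particular $u\in C^*$, so Lemma 1 applies too. Using $Ax=-\theta A\bar x$ and (5), we get

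$$q-\theta\eta=u^Tx\le\vartheta+\gamma\sqrt\vartheta=(1-\gamma)N.\tag{8}$$

*The iteration count.* Suppose $\theta<0$. Then (8) gives $q<\vartheta+\gamma\sqrt\vartheta\le10\gamma\vartheta$. The point $y:=\bar x-\bar d/r$ lies in $L$ by Remark 1(ii), and $Ay=(1+r)A\bar x$ by (6). Since $\eta=\gamma\rho^k/r$, Lemma 1 yields

$$\alpha\gamma\rho^k=\alpha r\eta\le\alpha(1+r)\eta=\alpha\,\pi^TAy\le q<10\gamma\vartheta.$$

Moreover,

$$\ln\rho\ge1-\frac1\rho=\frac1{7.2\sqrt\vartheta+1.8}\ge\frac1{9\sqrt\vartheta}.$$

So $\theta_k<0$ forces $k<9\sqrt\vartheta\ln(10\vartheta/\alpha)$, which proves the iteration bound.

*The depth of the output.* Suppose $\theta\ge0$. Then $\tilde x$ is a convex combination of $x$ and $\bar x$, so it lies in $L\cap\operatorname{int}C$. Also $A\tilde x=0$. Lemma 2 with (8), and then (7) with $u^T\bar x\le M$, give

$$\delta(x)\ge\frac{1-\gamma}{M}\ge\frac{u^Tx}{NM},\qquad\qquad\delta(\bar x)\ge\frac1N\ge\frac{u^T\bar x}{NM}.$$

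As $\delta$ is concave, the same inequality holds at $\tilde x$. Since $u^T\tilde x=q$, and $q\ge\sigma M$ by Lemma 1,

$$\delta(\tilde x)\ge\frac{u^T\tilde x}{NM}=\frac{q}{NM}\ge\frac\sigma N.\qquad\square$$

## 4. Pre-conditioning by a Change of Normalization

For $y\in L$, the inequality $v^TAy\le1$ reads $(s-A^Tv)^Ty\ge0$. Therefore

$$H_s^\circ=\{v:\ s-A^Tv\in C^*\}.\tag{9}$$

The pre-conditioner of [1] selects a point $\hat v$ in the interior of this set and replaces $s$ by $\hat s:=s-A^T\hat v$. This changes the base of the cone by the projective map $x\mapsto x/\hat s^Tx$.

**Theorem 3.** *Under Assumptions 1–3, if $\hat v\in\operatorname{int}H_s^\circ$, then $\hat s\in\operatorname{int}C^*$ and*

$$\operatorname{sym}(0,H_{\hat s})=\operatorname{sym}(\hat v,H_s^\circ).$$

*Proof.* For small $\varepsilon>0$, the point $s-(1+\varepsilon)A^T\hat v$ is in $C^*$. The vector $\hat s$ is a proper convex combination of this point and $s$, so $\hat s\in\operatorname{int}C^*$.

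Put $H=H_{\hat s}$ and let $t\ge0$. By the bipolar theorem, each of the inclusions $-tH\subset H$ and $-tH^\circ\subset H^\circ$ says that $-t\,v^Th\le1$ for all $h\in H$ and $v\in H^\circ$. Hence $\operatorname{sym}(0,H)=\operatorname{sym}(0,H^\circ)$. By (9), $H^\circ=H_s^\circ-\hat v$, and the claim follows. □

Applying Theorems 1 and 2 with $\hat s$ in place of $s$ gives the main result.

**Corollary 1.** *Under Assumptions 1–3, let $s\in\operatorname{int}C^*$, $\hat v\in\operatorname{int}H_s^\circ$, $\hat s=s-A^T\hat v$ and $\hat\alpha=\operatorname{sym}(\hat v,H_s^\circ)$. In the norm $\|\cdot\|_{\hat s}$,*

$$\frac1\vartheta\cdot\frac{\hat\alpha}{1+\hat\alpha}\le\tau_F\le\frac{\hat\alpha}{1+\hat\alpha}.$$

*If $F$ has an interior solution (equivalently, $\hat\alpha>0$), then Algorithm A with the normalizer $\hat s$ stops within $\lceil9\sqrt\vartheta\ln(10\vartheta/\hat\alpha)\rceil$ iterations. Its output satisfies $A\tilde x=0$, $\tilde x\in\operatorname{int}C$ and*

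$$\operatorname{reldist}_{\hat s}(\tilde x,\partial C)\ge\frac{8}{9\vartheta+\sqrt\vartheta}\cdot\frac{\hat\alpha}{1+\hat\alpha}\ge\frac{\tau_F}{1.2\vartheta+0.2}.$$

## 5. Summary and Comparison

Both proofs of Theorem 2 use the short-step invariant of Proposition 1. Beyond it, the proof in [1] needs the following:

1. the optimal value $\theta^*$ of an auxiliary conic program, and a comparison of $\theta^*$ with $\alpha$;
2. a lower bound on $\eta_0$, obtained from the optimality conditions of a second auxiliary problem;
3. a bound on the distance from an iterate to the central path [8, Theorem 2.2.5], and a resulting bound on the objective gap;
4. an ellipsoidal rounding of the normalized solution set at its analytic center [5, Lemma 5], transferred to the last iterate;
5. a reflection argument that converts this rounding into depth.

Here these five steps are replaced by Lemmas 1 and 2, applied to the single vector $u$.

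The shorter argument also gives more. The depth estimate in [1] is carried out under the simplifying assumption that the last iterate has $\theta=0$ exactly, whereas ours covers every $\theta\ge0$. In addition, our depth bound involves $\sigma$ rather than $\tau_F$, and these can differ by a factor of order $\vartheta$. For example, take $C=\mathbb R^n_+$ with the logarithmic barrier, $s=(1,\dots,1)^T$ and $A=(1,-1,0,\dots,0)$. Then $\vartheta=n$, $\sigma=1/2$ and $\tau_F=1/n$.

## Appendix: The Standard Facts (iii) and (iv) of Remark 1

**Proof of (iii).** By continuity we may take $y\in\operatorname{int}C$. Put $\psi(t)=|y|_{x+ty}$ for $t\ge0$, and $a=\psi(0)$. Self-concordance gives $|(1/\psi)'|\le1$, so $\psi(t)\ge a/(1+at)$. Homogeneity gives $\nabla f(x+ty)=t^{-1}\nabla f(y+x/t)\to0$ as $t\to\infty$. Therefore

$$\langle x,y\rangle_x=-\nabla f(x)^Ty=\int_0^\infty\psi(t)^2\,dt\ge\int_0^\infty\frac{a^2\,dt}{(1+at)^2}=|y|_x.\qquad\square$$

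**Proof of (iv).** We use the basic Hessian comparison [4, Theorem 2.1.1]: for $|h|_x<1$,

$$(1-|h|_x)^2\,\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-|h|_x)^{-2}\,\nabla^2f(x).$$

Testing the Newton equations at $x$ and at $x+d$ against $d^+$ gives

$$\begin{aligned}|d^+|_{x+d}^2&=-\int_0^1(d^+)^T\big(\nabla^2f(x+td)-\nabla^2f(x)\big)d\;dt\\&\le\lambda\,|d^+|_x\int_0^1\big((1-t\lambda)^{-2}-1\big)\,dt=\frac{\lambda^2}{1-\lambda}\,|d^+|_x\le\frac{\lambda^2}{(1-\lambda)^2}\,|d^+|_{x+d}.\qquad\square\end{aligned}$$
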